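\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\dB}{\,d\overleftarrow B}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\Id}{\mathrm{Id}}

\title{\bf The Exact Solvability Region for a Class of Mean-Field Backward Doubly Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz mean-field backward doubly stochastic differential equations are known to be uniquely solvable when $\alpha+\beta<1$, where $\alpha$ and $\beta$ are the squared Lipschitz constants of the noise coefficient in $Z$ and in its independent copy $Z'$. We determine how far this condition can be relaxed when $Z$ and $Z'$ act on independent components of the backward Brownian motion $B$. For arbitrary random coefficients it cannot be relaxed. Suppose, however, that the kernel containing $Z'$ does not depend explicitly on $B$, and that its difference quotients in $Z'$ are uniformly continuous in $Y$. Then, for $\alpha<1$, all such equations are uniquely solvable if and only if $\beta<\Lambda(\alpha)$. The function $\Lambda$ is given by explicit Gaussian moments and is strictly larger than $1-\alpha$. In the scalar case $\Lambda(0)=\pi/2$. For every $\beta>\pi/2$ we also construct a nonlocal stochastic partial differential equation with a bounded nonrandom coefficient that has two classical solutions.
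\end{abstract}

\noindent{\bf Keywords.} Mean-field backward doubly stochastic differential equations, contraction condition, Gaussian moments, laminates, nonlocal stochastic partial differential equations.

\section{Introduction}

Pardoux--Peng \cite{PP} solved the backward doubly stochastic differential equation (BDSDE)
\[
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)\,ds+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\,dW_s
\]
for Lipschitz coefficients, under one restriction of size: the Lipschitz constant of $g$ in $z$ must be less than one. This is the parabolicity condition of the associated stochastic partial differential equation (SPDE). It is still imposed in recent work on weaker assumptions, such as Gao--Hu--Wen \cite{GHW}.

Building on the mean-field backward equations of Buckdahn--Djehiche--Li--Peng \cite{BDLP} and Buckdahn--Li--Peng \cite{BLP}, Wang--Zhu--Shi \cite{WZS} introduced mean-field BDSDEs (MF-BDSDEs). In their applications the noise coefficient has the form
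\begin{equation}\label{kernel}
\E'\theta^g(s,Y_s,Z_s,Y'_s,Z'_s)=\int_\Omega\theta^g\big(s,\omega,\omega',Y_s(\omega),Z_s(\omega),Y_s(\omega'),Z_s(\omega')\big)\,\mathbb P(d\omega').
\end{equation}
Let $\alpha$ and $\beta$ be the coefficients of $|z-\bar z|^2$ and $|z'-\bar z'|^2$ in the bound for the squared increments of $\theta^g$. They are called $\alpha_3$ and $\alpha_4$ in \cite{WZS}. Theorem 3.1 of that paper gives a unique solution if
\begin{equation}\label{line}
\alpha+\beta<1.
\end{equation}
The theory was later extended to general dependence on the law by Li--Xing \cite{LX}; see also Buckdahn--Li--Xing \cite{BLX} for nonlocal SPDEs and Song--Wang \cite{SW} for control. The analogue of \eqref{line} remains the standard hypothesis there, see \cite[Remark 3.1 and Theorem 3.1]{SW}.

We ask how far \eqref{line} can be improved. We give an exact answer when $Z$ and $Z'$ act on independent components of $B=(B^1,B^2)$, that is, for
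\begin{equation}\label{main}
\begin{aligned}
Y_t=\xi&+\int_t^T\E'\theta^f(s,Y_s,Z_s,Y'_s,Z'_s)\,ds+\int_t^T\E'\theta^1(s,Y_s,Z_s,Y'_s)\dB^1_s\\
&+\int_t^T\E'\theta^2(s,Y_s,Y'_s,Z'_s)\dB^2_s-\int_t^TZ_s\,dW_s ,
\end{aligned}
\end{equation}
with $Y_t\in\R^n$ and $Z_t\in\R^{n\times d}$.

The answer depends on the randomness of the kernel. If $\theta^2$ may depend on $B(\omega)$, then \eqref{line} is optimal (Theorem \ref{thm:line}). But the kernels that represent nonlocal SPDEs in \cite[Section 4]{WZS} are random only through a diffusion driven by $W$. So suppose that $\theta^2$ depends on $\omega$ only through $W$, and that its difference quotients in $z'$ are uniformly continuous in $y$. Put $\nu=nd$ and $R=|\zeta|/\sqrt\nu$, where $\zeta$ is a standard Gaussian vector in $\R^\nu$. Then the line $\alpha+\beta=1$ is replaced by the curve
\begin{equation}\label{curve}
\alpha=1-\frac1{\E[(R\vee c)^2]},\qquad \beta=\frac1{(\E[R\vee c])^2},\qquad 0\le c<\infty ,
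\end{equation}
which we write as $\beta=\Lambda_\nu(\alpha)$, $0\le\alpha<1$. Below the curve, every equation in this class has a unique solution (Theorem \ref{thm:solv}). At every point of the curve, in every dimension and on every time interval, the class contains an affine equation with random coefficients that has no solution (Theorem \ref{thm:sharp}). The curve lies strictly above the line, and
\[
\Lambda_1(0)=\frac\pi2,\qquad\Lambda_2(0)=\frac4\pi,\qquad\Lambda_3(0)=\frac{3\pi}8 .
\]
The number $\pi/2$ is also the uniqueness threshold for a family of scalar nonlocal SPDEs with nonrandom coefficients (Theorem \ref{thm:spde}).

The gain over \eqref{line} has two sources. An interaction of the form \eqref{kernel} feels only the first absolute moment of a perturbation of $Z$. Moreover, a noise coefficient that does not see $B$ produces a conditionally Gaussian $Z$, whose $L^1$ norm is smaller than its $L^2$ norm by a fixed factor. The local noise $\theta^1$ can cancel part of this gain by pushing small values of $|Z|$ up to a common level $c$. This explains the variable $R\vee c$. The main work in the counterexample is to carry out this redistribution under pointwise Lipschitz bounds.

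Several ingredients are borrowed. The constant $\pi/2$ is that of the little Grothendieck inequality, and the numbers $(\E R)^2$ occur in its rank-constrained version by Bri\"et--de Oliveira Filho--Vallentin \cite{BOV}. Imitating a martingale by ever faster oscillations is the idea behind Bourgain's transference argument \cite{Bo} and behind the laminates used for sharp inequalities by Boros--Sz\'ekelyhidi--Volberg \cite{BSV}. We also use the method of continuation, as in Hu--Peng \cite{HP}.

When $Z$ and $Z'$ act additively on the same components of $B$, we also improve \eqref{line} (Remark \ref{rem:same}). In that case we do not determine the exact region for $\alpha>0$.

Section \ref{sec:prel} collects notation and facts on linear equations. Section \ref{sec:solv} proves unique solvability below the curve, and Section \ref{sec:sharp} constructs the equations without solutions. Section \ref{sec:spde} treats nonlocal SPDEs.

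\section{Preliminaries}\label{sec:prel}

Fix $T>0$ and $n,d,l_1,l_2\ge1$. Let $W$, $B^1$, $B^2$ be independent standard Brownian motions of dimensions $d$, $l_1$, $l_2$. Let $\F^W_t$ be generated by $W$ on $[0,t]$, and $\F^B_{t,T}$ by the increments of $B$ on $[t,T]$, both completed. Put $\F_t=\F^W_t\vee\F^B_{t,T}$. A prime means evaluation at $\omega'$, and $\E'$ integrates in $\omega'$. Matrices carry the Euclidean norm, $\|\cdot\|_2$ is the norm of $L^2(\Omega)$, and $P_r=e^{r\partial_x^2/2}$ is the heat semigroup on $\R$.

Let $I=[t_0,t_1]\subset[0,T]$. For a process $Z$ on $I$ put
\[
\|Z\|=\Big(\int_I\E|Z_t|^2dt\Big)^{1/2},\qquad [Z]=\Big(\int_I(\E|Z_t|)^2dt\Big)^{1/2}\le\|Z\|.
\]
The space $M^2(I)$ consists of the measurable processes with $\|Z\|<\infty$ such that $Z_t$ is $\F_t$-measurable. The space $S^2(I)$ consists of the continuous ones with $\E\sup_I|Z_t|^2<\infty$. A solution $(Y,Z)$ always belongs to $S^2\times M^2$.

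A \emph{step process} is constant on each interval $[s,s')$ of a finite partition, with a square integrable $\F^W_s\vee\F^B_{s',T}$-measurable value. The \emph{dyadic approximations} of $Z\in M^2$ are obtained by averaging $Z$ over each dyadic interval $[s,s')$ and conditioning on $\F^W_s\vee\F^B_{s',T}$. They converge to $Z$ in $M^2$. Indeed, they are orthogonal projections, and convergence holds on the total set of processes $\varphi(t)\E[X|\F_t]$ with $\varphi$ continuous and $X\in L^2$.

Let $\eta\in L^2(\F_{t_1})$ and $F,G\in M^2(I)$, where $G=(G^1,G^2)$. By \cite[Proposition 1.2]{PP}, applied conditionally on $\F^B_{t_1,T}$, the equation
\begin{equation}\label{lin}
Y_t=\eta+\int_t^{t_1}F_s\,ds+\int_t^{t_1}G_s\dB_s-\int_t^{t_1}Z_s\,dW_s,\qquad t\in I,
\end{equation}
has a unique solution. When $\eta=0$ and $F=0$ we write $Z=\cS G$. For any $Z,G\in M^2(I)$ define the \emph{defect}
\[
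D(Z,G)=\Big\|\int_IG_s\dB_s-\int_IZ_s\,dW_s\Big\|_2 .
\]

\begin{lemma}\label{lem:lin}
{\rm(i)} The solution of \eqref{lin} satisfies
\[
\|Y_t\|_2^2+\int_t^{t_1}\|Z_s\|_2^2\,ds\le\big(\|\eta\|_2+|I|^{1/2}\|F\|+\|G\|\big)^2 ,\qquad t\in I.
\]
{\rm(ii)} We have $\|\cS G-Z\|\le D(Z,G)$ and $D(\cS G,G)^2=\|G\|^2-\|\cS G\|^2$.

\noindent{\rm(iii)} Write the martingale representation of $G_s$ as
\[
G_s=\E[G_s|\F^W_{t_0}\vee\F^B_{s,T}]+\sum_{j=1}^d\int_{t_0}^sk_j(t,s)\,dW^j_t ,
\]
with $k_j(t,s)$ measurable for $\F^W_t\vee\F^B_{s,T}$. Then, for a.e.\ $t$, the $j$th column of $(\cS G)_t$ is $\int_t^{t_1}k_j(t,s)\dB_s$.
\end{lemma}

\begin{proof}
The process $W$ is a Brownian motion for the filtration $\F^W_t\vee\F^B_{0,T}$. Hence $Y_t$ is orthogonal to $dW$-integrals over $[t,t_1]$, which gives (i). If $(Y,\cS G)$ solves \eqref{lin} with $\eta=0$ and $F=0$, the same orthogonality gives
\[
D(Z,G)^2=\|Y_{t_0}\|_2^2+\|\cS G-Z\|^2
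\]
for every $Z$. This implies (ii), because $D(0,G)=\|G\|$. For $G=X\mathbf 1_{[s,s')}$ as in the definition of step processes, (iii) follows on multiplying the representation of $X$ by $B_{s'}-B_s$. Both sides of (iii) are bounded linear functions of $G$, so the general case follows by density.
\end{proof}

We shall apply (iii) to $G_s=\gamma(s,W^j_s)$ with $\gamma$ bounded. The only nonzero kernel is then
\begin{equation}\label{markov}
k_j(t,s)=\partial_xP_{s-t}\gamma(s,\cdot)(W^j_t).
\end{equation}

Finally, put $m_1=\E[R\vee c]$ and $m_2=\E[(R\vee c)^2]$. Both are continuous, strictly increasing and unbounded in $c\ge0$, and $m_2=1$ at $c=0$. So \eqref{curve} defines a continuous decreasing function $\Lambda_\nu$ on $[0,1)$. Since $\Lambda_\nu(\alpha)/(1-\alpha)=1+\operatorname{Var}(R\vee c)/m_1^2$, we have
\[
1-\alpha<\Lambda_\nu(\alpha)\le\frac{1-\alpha}{(\E R)^2}.
\]
In particular $\Lambda_\nu(\alpha)\to1-\alpha$ as $\nu\to\infty$.

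\section{Unique solvability below the curve}\label{sec:solv}

We make the following assumptions on \eqref{main}. Below, $\hat y=y-\bar y$, and similarly for the other variables.

\begin{enumerate}
\item[(H1)] $\xi\in L^2(\F_T)$. The kernels $\theta^f,\theta^1,\theta^2$ are jointly measurable, and $\F_t\otimes\F_t$-measurable in $(\omega,\omega')$ at time $t$. Their values at the origin are square integrable on $[0,T]\times\Omega^2$. There are constants $K,\alpha,\beta\ge0$ such that
\begin{align*}
|\theta^f(t,y,z,y',z')-\theta^f(t,\bar y,\bar z,\bar y',\bar z')|&\le K(|\hat y|+|\hat z|+|\hat y'|+|\hat z'|),\\
|\theta^1(t,y,z,y')-\theta^1(t,\bar y,\bar z,\bar y')|&\le K(|\hat y|+|\hat y'|)+\sqrt\alpha\,|\hat z|,\\
|\theta^2(t,y,y',z')-\theta^2(t,\bar y,\bar y',\bar z')|&\le K(|\hat y|+|\hat y'|)+\sqrt\beta\,|\hat z'|.
\end{align*}
\item[(H2)] At time $t$, the kernel $\theta^2$ is $\F^W_t\otimes\F_t$-measurable. There is a bounded nondecreasing function $\varpi\ge0$ with $\varpi(0+)=0$ such that
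\[
|\theta^2(t,y,y',z')-\theta^2(t,y,y',\bar z')-\theta^2(t,\bar y,y',z')+\theta^2(t,\bar y,y',\bar z')|\le\varpi(|\hat y|)\,|\hat z'|.
\]
\end{enumerate}
The last inequality is automatic if $\theta^2$ is the sum of a term without $y$ and a term without $z'$, or if $\theta^2$ is smooth and $\partial_y\partial_{z'}\theta^2$ is bounded.

\begin{theorem}\label{thm:solv}
Suppose that {\rm(H1)} and {\rm(H2)} hold with $\alpha<1$ and $\beta<\Lambda_{nd}(\alpha)$. Then \eqref{main} has a unique solution $(Y,Z)\in S^2([0,T])\times M^2([0,T])$.
\end{theorem}

We need three lemmas. The first one produces the curve.

\begin{lemma}\label{lem:gauss}
Let $N$ and $V$ be square integrable random vectors in $\R^\nu$. Suppose that $N$ is centered Gaussian conditionally on some $\sigma$-field, and that $\E[V|N]=0$. Then $Z=N+V$ satisfies, for every $c>0$,
\begin{equation}\label{gauss}
\frac c{m_1}(\E|Z|)^2+(m_2-cm_1)\,\E|N|^2\le\E|Z|^2 .
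\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma^2=\E|N|^2$. Conditionally, $|N|^2$ has the law of $\sum_i\lambda_i\zeta_i^2$, where the $\lambda_i$ are the eigenvalues of the conditional covariance. If $\Psi$ is convex with at most linear growth, then $\E\Psi(\sum_i\lambda_i\zeta_i^2)$ is a convex symmetric function of $(\lambda_i)$. Averaging over permutations and using Jensen's inequality, we get
\begin{equation}\label{iso}
\E\Psi(|N|^2)\ge\E\Psi(\sigma^2R^2).
\end{equation}

Fix $s>0$ and take $\Psi(y)=(\sqrt y-cs)_+^2$. Its derivative $(1-cs/\sqrt y)_+$ is nondecreasing. Put $\kappa=\E[R(R-c)_+]=m_2-cm_1$. We use conditional Jensen for the convex function $z\mapsto(|z|-cs)_+^2$, then \eqref{iso}, and then the tangent of $\Psi$ at $s^2R^2$. This gives
\begin{align*}
\E(|Z|-cs)^2\ge\E\Psi(|N|^2)&\ge s^2\,\E(R-c)_+^2+\kappa(\sigma^2-s^2)\\
&=\kappa\sigma^2-c(m_1-c)s^2 .
\end{align*}
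Hence $\E|Z|^2\ge\kappa\sigma^2+2cs\,\E|Z|-cm_1s^2$. Maximizing over $s>0$ yields \eqref{gauss}.
\end{proof}

Call $\Gamma\in M^2(I)$ \emph{$B$-free on $I$} if $\Gamma_s$ is $\F^W_s\vee\F^B_{t_1,T}$-measurable for $s\in I$.

\begin{lemma}\label{lem:coerc}
Let $\alpha<1$ and $\beta<\Lambda_\nu(\alpha)$. There is $C=C(\alpha,\beta,\nu)$ such that, for $G^1\in M^2(I)$ and $\Gamma$ $B$-free on $I$, the process $Z=\cS(G^1,\Gamma)$ satisfies
\begin{equation}\label{coerc}
\|Z\|\le C\big(\|G^1\|-\sqrt\alpha\,\|Z\|\big)_++C\big(\|\Gamma\|-\sqrt\beta\,[Z]\big)_+ .
\end{equation}
\end{lemma}

\begin{proof}
Increasing $\alpha$ slightly, we may assume that $\alpha=1-1/m_2$ and $\beta<1/m_1^2$ for some $c>0$. Put $N=\cS(0,\Gamma)$, $V=\cS(G^1,0)$ and $\mathcal H=\F^W_T\vee\F^B_{t_1,T}$.

By Lemma \ref{lem:lin}(iii), $N_t$ is a $B^2$-integral over $[t,t_1]$ with an $\mathcal H$-measurable integrand. So it is centered Gaussian given $\mathcal H$. Likewise $V_t$ is a backward $B^1$-integral over $[t,t_1]$. It has mean zero given $\mathcal H\vee\sigma(B^2)$, and hence given $N_t$. Thus Lemma \ref{lem:gauss} applies for a.e.\ $t$.

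By homogeneity assume $\|Z\|=1$. Integrating \eqref{gauss} in time shows that $x=(\|V\|,\|N\|,[Z])$ lies in the compact set
\[
\Big\{x\in[0,1]^3:\ x_1^2+x_2^2=1,\ \ \frac c{m_1}x_3^2+(m_2-cm_1)x_2^2\le1\Big\}.
\]
The function $(x_1-\sqrt\alpha)_++(x_2-\sqrt\beta x_3)_+$ has no zero on this set. Indeed, at a zero we would have $x_2^2\ge1/m_2$ and $x_3^2>m_1^2x_2^2$. The left side of the second constraint would then exceed $m_2x_2^2\ge1$. So the function has a positive minimum. Since $\|V\|\le\|G^1\|$ and $\|N\|\le\|\Gamma\|$, this proves \eqref{coerc}.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\alpha<1$ and $\beta<\Lambda_\nu(\alpha)$. There are $h,\varepsilon_0,C>0$, depending only on $\alpha,\beta,\nu,K$, with the following property. Let $|I|\le h$, and let $(Y,Z)$ solve \eqref{lin} with $G=(G^1,\Gamma+\widetilde G)$, where $\Gamma$ is $B$-free on $I$. Suppose that, for some $r\ge0$,
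\begin{align*}
\|F\|&\le2K(\|Y\|+\|Z\|)+r,&\|G^1\|&\le\sqrt\alpha\,\|Z\|+2K\|Y\|+r,\\
\|\Gamma\|&\le\sqrt\beta\,[Z],&\|\widetilde G\|&\le\varepsilon_0\|Z\|+2K\|Y\|+r .
\end{align*}
Then $\|Y\|+\|Z\|\le C(\|\eta\|_2+r)$.
\end{lemma}

\begin{proof}
Take $h,\varepsilon_0\le1$. The constants $C$ below do not depend on them. Put
\[
\mathcal R=\|\eta\|_2+r+\|Y\|+(\varepsilon_0+\sqrt h)\|Z\|,\qquad Z^*=\cS(G^1,\Gamma).
\]
Lemma \ref{lem:lin}(i), for the data $\eta$, $F$, $(0,\widetilde G)$, gives $\|Z-Z^*\|\le C\mathcal R$. Therefore $\|G^1\|\le\sqrt\alpha\|Z^*\|+C\mathcal R$ and $\|\Gamma\|\le\sqrt\beta[Z^*]+C\mathcal R$. Lemma \ref{lem:coerc} gives $\|Z^*\|\le C\mathcal R$, and so $\|Z\|\le C\mathcal R$. Lemma \ref{lem:lin}(i) also gives $\|Y\|\le C\sqrt h\,(\|\eta\|_2+r+\|Y\|+\|Z\|)$. Together,
\[
\|Y\|+\|Z\|\le C(\|\eta\|_2+r)+C(\varepsilon_0+\sqrt h)(\|Y\|+\|Z\|).
\]
It remains to choose $h$ and $\varepsilon_0$ small.
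\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solv}]
\emph{Step 1: a modified equation.} Let $|I|\le h$ and $\eta\in L^2(\F_{t_1})$, and put $\eta_s=\E[\eta|\F^W_s\vee\F^B_{t_1,T}]$. Choose $\delta>0$ such that $\|X\|_2\le\delta$ implies $\|\varpi(|X|)\|_2\le\varepsilon_0$. Let $\Pi_s$ be the radial projection of $L^2(\F_s)$ onto the closed ball with center $\eta_s$ and radius $\delta$. It is $1$-Lipschitz.

Let $\mathcal C(Y,Z)$ be the pair of drift and noise coefficients in \eqref{main}, with $\theta^2(s,Y_s,Y'_s,Z'_s)$ replaced by $\theta^2(s,\Pi_sY_s,Y'_s,Z'_s)$. The map $\mathcal C$ is Lipschitz on $M^2\times M^2$. For $\lambda\in[0,1]$ and $F^0,G^0\in M^2(I)$, consider \eqref{lin} with
\begin{equation}\label{cont}
(F,G)=\lambda\,\mathcal C(Y,Z)+(F^0,G^0).
\end{equation}
Let $(Y,Z)$ and $(\bar Y,\bar Z)$ be solutions for the same $\lambda$ and two free terms, and denote differences by hats. The process
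\[
\Gamma_s=\lambda\,\E'\big[\theta^2(s,\eta_s,Y'_s,Z'_s)-\theta^2(s,\eta_s,Y'_s,\bar Z'_s)\big]
\]
is $B$-free on $I$ by (H2), and $|\Gamma_s|\le\sqrt\beta\,\E|\hat Z_s|$. The rest of the difference of the $B^2$-coefficients is bounded by
\[
\varpi(|\Pi_sY_s-\eta_s|)\,\E|\hat Z_s|+K|\Pi_sY_s-\Pi_s\bar Y_s|+K\,\E|\hat Y_s|+|\hat G^0_s| .
\]
The other hypotheses of Lemma \ref{lem:stab} follow from (H1). Hence
\begin{equation}\label{diff}
\|\hat Y\|+\|\hat Z\|\le C(\|\hat F^0\|+\|\hat G^0\|),
\end{equation}
uniformly in $\lambda$. In particular, solutions are unique.

Suppose that \eqref{cont} is solvable at some $\lambda$ for all free terms, as it is at $\lambda=0$. Send $(y,z)$ to the solution at $\lambda$ with free term $\mu\,\mathcal C(y,z)+(F^0,G^0)$. By \eqref{diff}, this map is a contraction for $0\le\mu\le\mu_0$, where $\mu_0>0$ does not depend on $\lambda$. Its fixed point is a solution at $\lambda+\mu$. After finitely many steps we reach $\lambda=1$.

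\emph{Step 2: local solvability.} Take $\lambda=1$ and zero free term. For a solution of either the modified or the original equation with $Y_{t_1}=\eta$, we have $\|Y_s-\eta_s\|_2\to0$ as $s\uparrow t_1$. So it solves both equations near $t_1$. Thus the original equation has a solution on some interval $[t,t_1]$ with $t<t_1$, and any two solutions agree near $t_1$. Applying this at the infimum of the times after which two solutions agree, we get uniqueness on every interval $[t,T]$.

\emph{Step 3: global existence.} Let $t_*<T$ be the infimum of those $t$ for which \eqref{main} has a solution on $[t,T]$. These solutions are consistent. Choose $t_1\in(t_*,T]$ with $t_1-t_*\le h$. For $t\in(t_*,t_1)$, apply Lemma \ref{lem:stab} on $[t,t_1]$ to the solution itself, with
\[
\Gamma_s=\E'\big[\theta^2(s,0,0,Z'_s)-\theta^2(s,0,0,0)\big].
\]
Here $r$ is the sum of the $L^2$ norms of the kernels at the origin. The resulting bound does not depend on $t$. So the coefficients along the solution belong to $M^2([t_*,t_1])$, and solving \eqref{lin} with them extends the solution to $[t_*,T]$. Step 2 now forces $t_*=0$.
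\end{proof}

\begin{remark}\label{rem:same}
Suppose instead that $B^1=B^2=B$, so that the noise coefficient is $\E'[\theta^1+\theta^2]$. Then Theorem \ref{thm:solv} holds under (H1), (H2) and
\begin{equation}\label{same}
\sqrt\beta\,\big(\E R+\sqrt\alpha\big)<1-\alpha .
\end{equation}
For such sums the condition of \cite{WZS} amounts to $\sqrt\alpha+\sqrt\beta<1$, which is \eqref{same} with $\E R$ replaced by $1$.

Only \eqref{coerc} needs a new proof, now for $Z=\cS(G^1+\Gamma)$. Let $r_1,r_2$ be the two positive parts in \eqref{coerc}, and let $N=\cS\Gamma$. Inequality \eqref{iso} with $\Psi(y)=-\sqrt y$ gives $[N]\le\|N\|\,\E R$. On the segment from $N$ to $Z$ choose $\widetilde N$ with $\|\widetilde N-N\|\le r_1$ and $\|Z-\widetilde N\|\le\sqrt\alpha\|Z\|$. By expanding squares, the last inequality is equivalent to $\|(1-\alpha)Z-\widetilde N\|\le\sqrt\alpha\|\widetilde N\|$. Hence
\[
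(1-\alpha)[Z]\le(\E R+\sqrt\alpha)\|N\|+2r_1\le\sqrt\beta\,(\E R+\sqrt\alpha)[Z]+2(r_1+r_2).
\]
So $[Z]\le C(r_1+r_2)$. Finally $(1-\sqrt\alpha)\|Z\|\le\sqrt\beta[Z]+r_1+r_2$, and \eqref{coerc} follows.
\end{remark}

\section{Equations without solutions on the curve}\label{sec:sharp}

In this section we show that the region in Theorem \ref{thm:solv} cannot be enlarged. Fix $c\ge0$, and let $\alpha=1-1/m_2$ and $\beta=1/m_1^2$. We look for $Z$ and $G$ with small defect that satisfy $|G^1_t|\le\sqrt\alpha|Z_t|$ and $|G^2_t|\le\sqrt\beta\,\E|Z_t|$. Write $\sq(x)=1$ if $\sin x\ge0$, and $\sq(x)=-1$ otherwise.

The first lemma provides a bounded noise coefficient for which the conditional variance of $Z$ is almost nonrandom.

\begin{lemma}\label{lem:chirp}
Let $k\ge0$ and $\varepsilon\in(0,1)$. There are a real trigonometric polynomial $\phi$ with $|\phi|\le1$ and numbers $\lambda,x_*>0$ with the following property. For $t<T$ put
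\begin{gather*}
H(t,x)=\phi\Big(\frac{\lambda(x+x_*)}{\sqrt{T-t}}\Big),\\
v(t,x)=\int_t^T\Big(\frac{T-s}{T-t}\Big)^{2k}\,|\partial_xP_{s-t}H(s,\cdot)(x)|^2\,ds .
\end{gather*}
Then $v$ is bounded and continuous, and $\E|v(t,W^1_t)-1|\le\varepsilon$ for all $t<T$.
\end{lemma}

\begin{proof}
Let $\phi=\sum_{j\ne0}\phi_je^{ijx}$ be a Fej\'er mean of $\sq$ with $\sum_j|\phi_j|^2>1-\varepsilon/2$. The substitution $r=\lambda^2(s-t)/(T-s)$ gives $v(t,x)=w\big((x+x_*)/\sqrt{T-t}\big)$, where
\[
w(y)=\int_0^\infty(1+r/\lambda^2)^{-2k-1}\,\big|(P_r\phi')\big(y\sqrt{\lambda^2+r}\big)\big|^2\,dr .
\]
The function $|P_r\phi'|^2$ is a trigonometric polynomial of fixed degree with coefficients $O(e^{-r})$. So $w$ is bounded and continuous. By the Riemann--Lebesgue lemma in the variable $\sqrt{\lambda^2+r}$, only the constant term survives as $|y|\to\infty$. Thus
\[
w(y)\to w_\infty=\sum_j|\phi_j|^2\int_0^\infty(1+r/\lambda^2)^{-2k-1}j^2e^{-j^2r}\,dr .
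\]
Fix $\lambda$ so large that $1-\varepsilon/2\le w_\infty\le1$. As $x_*\to\infty$, the variable $|W^1_t+x_*|/\sqrt{T-t}$ tends to infinity in probability, uniformly in $t<T$. So every sufficiently large $x_*$ works.
\end{proof}

The second lemma lets us add the same fast oscillation to $Z$ and to $G$ with almost no change in the defect.

\begin{lemma}\label{lem:osc}
Let $w$ be a component of $W$, and let $b=\langle e,B\rangle$ for a unit vector $e$. Put $U_t=w_t+b_T-b_t$ and $\sigma^\lambda_t=\sq(\lambda U_t)$. For every real $\chi\in M^2([0,T])$, as $\lambda\to\infty$,
\[
\E\int_0^T\chi_t\sigma^\lambda_t\,dt\to0,\qquad
\Big\|\int_0^T\chi_t\sigma^\lambda_t\,d\overleftarrow b_t-\int_0^T\chi_t\sigma^\lambda_t\,dw_t\Big\|_2\to0 .
\]
\end{lemma}

\begin{proof}
Both expressions are bounded by $C\|\chi\|$, uniformly in $\lambda$. By linearity and density we may take $\chi=X\mathbf 1_{[s,s')}$, with $X$ measurable for $\F^W_s\vee\F^B_{s',T}$. Given this $\sigma$-field, $U_t$ is a nondegenerate Gaussian variable for $s<t<s'$. The first limit therefore follows from the Riemann--Lebesgue lemma.

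In the It\^o formula of \cite[Lemma 1.3]{PP}, the forward and backward second order terms have opposite signs. For $U$ they cancel, so
\[
\psi(U_{s'})-\psi(U_s)=\int_s^{s'}\psi'(U_t)\,dw_t-\int_s^{s'}\psi'(U_t)\,d\overleftarrow b_t
\]
for $\psi\in C^2_b$. Since $U_t$ has a density, mollification extends this to $\psi(x)=\int_0^x\sq(\lambda y)\,dy$, which takes values in $[0,\pi/\lambda]$. The factor $X$ can be moved inside both integrals. So the second expression is at most $\pi\|X\|_2/\lambda$.
\end{proof}

Next we describe a finite procedure that raises small values of $|Z|$ to the level $c$. Fix $\delta>0$ and integers $Q,J\ge1$. The input consists of matrices $z^1,\dots,z^Q\in\R^{n\times d}$ and signs $\sigma_1,\dots,\sigma_J$. Put $\rho^q=|z^q|\vee c$, and start from $Z^q=z^q$ and $g^q=0\in\R$.

At step $k\le J$, let $i$ be the first index with $|Z^i|<c$, and let $j$ be the first index with $|g^j|<\sqrt\alpha\rho^j$. If either index does not exist, stop. Otherwise add $\delta\sigma_k$ both to the $(1,1)$ entry of $Z^i$ and to $g^j$.

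For the final values put $\Delta^q=(c-|Z^q|)_+$ and $\Phi=Q^{-1}\sum_q(\Delta^q)^2\le c^2$. Whatever the signs are, we have
\begin{equation}\label{walk}
|Z^q|\ge\rho^q-\Delta^q,\qquad|g^q|\le\sqrt\alpha\,\rho^q+\delta .
\end{equation}

\begin{lemma}\label{lem:walk}
Let the $z^q$ be independent copies of a square integrable matrix $N$, and put $\rho=|N|\vee c$. Let the signs be fair, independent of each other and of the $z^q$. Then
\[
\limsup_{Q\to\infty}\,\limsup_{J\to\infty}\,\E\Phi\le\Big(\E\big[(\rho+\delta)^2-|N|^2-\alpha\rho^2\big]\Big)_+ .
\]
\end{lemma}

\begin{proof}
Take an infinite sequence of signs. Run the $Z$-part alone until all $|Z^q|\ge c$, and let $\tau$ be the number of steps. Run the $g$-part alone until all $|g^q|\ge\sqrt\alpha\rho^q$, and let $\tau'$ be the number of steps. The procedure agrees with both runs up to step $\tau''=\tau\wedge\tau'\wedge J$, where it ends.

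In the first run, $|Z^q|^2$ minus $\delta^2$ times the number of steps spent on the index $q$ is a martingale. The same holds for $|g^q|^2$ in the second run. Given the input matrices, both walks are bounded, so optional stopping applies. By the strong Markov property, each of $\tau$ and $\tau'$ is a sum of $Q$ independent identically distributed durations. Their means satisfy
\[
\delta^2\,\E\tau/Q\le\E\big[(\rho+\delta)^2-|N|^2\big],\qquad\alpha\,\E\rho^2\le\delta^2\,\E\tau'/Q<\infty .
\]

If $|Z^q_{\tau''}|\ge c$, then $Z^q$ does not move after step $\tau''$. Otherwise $(\Delta^q)^2\le c^2-|Z^q_{\tau''}|^2$. In both cases $(\Delta^q)^2\le|Z^q_\tau|^2-|Z^q_{\tau''}|^2$. Hence $\E\Phi\le\delta^2\E(\tau-\tau'')/Q$. As $J\to\infty$, this bound tends to $\delta^2\E(\tau-\tau')_+/Q$. The law of large numbers in $L^1$, applied to $\tau$ and to $\tau'$, completes the proof.
\end{proof}

We now combine the three lemmas.

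\begin{lemma}\label{lem:pair}
Let $I\subset[0,T]$ be an interval of positive length, and let $\varepsilon>0$. There are $Z\ne0$ and $G=(G^1,G^2)$ in $M^2(I)$, with $G^2_t$ measurable for $\F^W_t$, such that
\begin{equation}\label{pair}
|G^1_t|\le\sqrt\alpha\,|Z_t|,\qquad|G^2_t|\le\sqrt\beta\,\E|Z_t|,\qquad D(Z,G)\le\varepsilon\|Z\| .
\end{equation}
\end{lemma}

\begin{proof}
We use only one component of $B^1$ and one of $B^2$, so assume $l_1=l_2=1$. The conditions \eqref{pair} are invariant under Brownian scaling. Hence it suffices to construct $Z$ and $G$ on any interval, for any Brownian motions of the right dimensions. They can then be transferred to $I$ as functionals of the increments of $W$ and $B$ on $I$.

Let $\delta\in(0,1)$. We write $o(1)$ for quantities that tend to zero with $\delta$, and $e_1,\dots,e_n$ for the standard basis of $\R^n$.

\emph{Step 1: the Gaussian part.} Work on $[0,1]$, and take $H$ and $v$ from Lemma \ref{lem:chirp} with $T=1$, $k=0$ and accuracy $\delta$. Divide $[0,1)$ into short equal intervals, and label them cyclically by the $\nu$ pairs $(i,j)$ with $i\le n$, $j\le d$. Let $A_{ij}$ be the union of the intervals with label $(i,j)$. Put
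\[
\Gamma_s=H(s,W^j_s)\,e_i\quad\text{for }s\in A_{ij},\qquad N=\cS(0,\Gamma).
\]
Then $|\Gamma|\le1$. By Lemma \ref{lem:lin}(iii) and \eqref{markov}, given $W$ the entries of $N_t$ are independent centered Gaussian variables with variances
\[
v_{ij}(t)=\int_{A_{ij}\cap[t,1]}|\partial_xP_{s-t}H(s,\cdot)(W^j_t)|^2\,ds .
\]
As the mesh tends to zero, $v_{ij}(t)\to v(t,W^j_t)/\nu$ boundedly. Fix a mesh for which $\int_0^1\sum_{i,j}\E|v_{ij}(t)-1/\nu|\,dt\le2\delta$. Then $\|N\|^2\ge1-2\delta$, and Lemma \ref{lem:lin}(ii) gives
\begin{equation}\label{s1a}
D(N,(0,\Gamma))^2\le2\delta .
\end{equation}
Using the same standard normal variables for both, we can couple $|N_t|$ and $R$ so that $\E(|N_t|-R)^2\le\sum_{i,j}\E|v_{ij}(t)-1/\nu|$. Put $\rho_t=|N_t|\vee c$. Since $(1-\alpha)m_2=1=\E R^2$, it follows that
\begin{equation}\label{s1b}
\int_0^1|\E\rho_t-m_1|^2dt=o(1),\qquad\int_0^1\big|\E[(\rho_t+\delta)^2-|N_t|^2-\alpha\rho_t^2]\big|\,dt=o(1).
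\end{equation}

\emph{Step 2: redistribution among $Q$ copies.} Let $(W^{(q)},B^{(q)},N^q,\Gamma^q)$, $q\le Q$, be independent copies of these objects, and put $\mathbf N=(N^q)_q$. We regard $(W^{(q)})_q$ and $(B^{(q)})_q$ as one forward and one backward Brownian motion. In this step $M^2$ refers to them. Let $w^q$ be the first component of $W^{(q)}$, and let $b^q$ be the $q$th copy of $B^1$.

Expand $\Phi$ in the signs as
\[
\Phi=\Phi_0(\mathbf z)+\sum_{k=1}^J\sigma_k\,\Phi_k(\mathbf z,\sigma_1,\dots,\sigma_{k-1}),
\]
where the $\Phi_k$ are bounded and $\Phi_0$ is the average over all signs. By Lemma \ref{lem:walk}, \eqref{s1b} and the reverse Fatou lemma, we can fix $Q$ and $J$, depending on $\delta$, such that $\E\int_0^1\Phi_0(\mathbf N_t)\,dt=o(1)$.

For each $(t,\omega)$, run the procedure from $\mathbf z=\mathbf N_t$ with signs defined recursively. The pair $(i,j)$ used at step $k$ is determined by $\mathbf N_t$ and the earlier signs. For this pair put
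\[
\sigma_k(t)=\sq\big(\lambda_k(w^i_t+b^j_1-b^j_t)\big).
\]
If the procedure has stopped, use this formula with $i=j=1$. The signs and the outputs $Z^q,g^q$ belong to $M^2$.

Suppose that $\lambda_1,\dots,\lambda_{k-1}$ are fixed, and apply Lemma \ref{lem:osc} to each of the finitely many pairs $(i,j)$. As $\lambda_k\to\infty$, it shows that $\E\int_0^1\sigma_k\Phi_k\,dt\to0$. It also shows that the contribution of step $k$ to
\[
\Xi=\sum_q\Big(\int_0^1g^q_te_1\,d\overleftarrow b^q_t-\int_0^1(Z^q_t-N^q_t)\,dW^{(q)}_t\Big)
\]
tends to zero in $L^2$. Choose $\lambda_k$ so that both have size at most $\delta/J$. Then $\|\Xi\|_2\le\delta$ and $\E\int_0^1\Phi\,dt=o(1)$.

Put $G^{(q)}=(g^qe_1,\Gamma^q)$ and
\begin{align*}
\mathcal E={}&\Big\|\sum_q\Big(\int_0^1G^{(q)}_t\dB^{(q)}_t-\int_0^1Z^q_t\,dW^{(q)}_t\Big)\Big\|_2^2\\
&+\sum_q\int_0^1\Big(\E\big(|g^q_t|-\sqrt\alpha|Z^q_t|\big)_+^2+\big(m_1-\E|Z^q_t|\big)_+^2\Big)dt .
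\end{align*}
The sum in the first line is $\Xi$ plus $Q$ independent centered terms, each bounded as in \eqref{s1a}. For the second line, \eqref{walk} gives
\[
|g^q_t|-\sqrt\alpha|Z^q_t|\le\delta+\Delta^q_t,\qquad m_1-\E|Z^q_t|\le|m_1-\E\rho_t|+\E\Delta^q_t .
\]
With \eqref{s1b}, we conclude that $\mathcal E=o(1)\,Q$.

\emph{Step 3: interleaving the copies.} The quantity $\mathcal E$ depends continuously on the processes in $M^2$. So we may replace them by dyadic approximations on a common fine partition $s_p=p\ell$, and keep $\mathcal E=o(1)\,Q$. The new $\Gamma^q$ are still bounded by $1$, and they depend on the forward Brownian motion only.

Define $W$ and $B$ on $[0,Q]$ by concatenating increments. On the slot
\[
[Qs_p+(q-1)\ell,\ Qs_p+q\ell),\qquad 1\le q\le Q,
\]
use the increments of $W^{(q)}$ and $B^{(q)}$ on $[s_p,s_{p+1})$. This produces independent Brownian motions of the original dimensions. On the same slot, let $(Z,G)$ be the value of $(Z^q,G^{(q)})$ on $[s_p,s_{p+1})$. This value depends only on $W$ before time $Qs_p$ and on the increments of $B$ after time $Qs_{p+1}$.

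Hence $Z,G\in M^2([0,Q])$, $|G^2|\le1$, and $G^2_t$ is $\F^W_t$-measurable. The stochastic integrals are the same finite sums as before. Therefore
\[
D(Z,G)^2+\int_0^Q\Big(\E\big(|G^1_t|-\sqrt\alpha|Z_t|\big)_+^2+\big(m_1-\E|Z_t|\big)_+^2\Big)dt=\mathcal E=o(1)\,Q .
\]

\emph{Step 4: truncation.} Multiply $G^1_t$ by $\min(1,\sqrt\alpha|Z_t|/|G^1_t|)$ where it is nonzero, and multiply $G^2_t$ by $\min(1,\E|Z_t|/m_1)$. Since $\sqrt\beta=1/m_1$, the first two inequalities in \eqref{pair} now hold. The change in $G$ has norm $o(1)\sqrt Q$, so we still have $D(Z,G)=o(1)\sqrt Q$. On the other hand $\|Z\|\ge[Z]\ge(m_1-o(1))\sqrt Q$. Taking $\delta$ small gives the last inequality in \eqref{pair}.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $T>0$, $n,d,l_1,l_2\ge1$, $0\le\alpha<1$ and $\beta\ge\Lambda_{nd}(\alpha)$. There is an equation \eqref{main} satisfying {\rm(H1)} and {\rm(H2)} that has no solution in $S^2\times M^2$. One can take $\xi=0$, $\theta^f=0$ and $K=0$, with $\theta^1$ a random affine function of $z$ and $\theta^2$ a random affine function of $z'$.
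\end{theorem}

\begin{proof}
It suffices to treat $\beta=\Lambda_{nd}(\alpha)$. Choose disjoint intervals $I_k\subset[0,T]$, $k\ge2$. On $I_k$ take a pair $(Z^{[k]},G^{[k]})$ from Lemma \ref{lem:pair} with $\varepsilon=1/k$. Normalize it by $\|Z^{[k]}\|=1$ and extend it by zero. Let $Z$ and $G$ be the pointwise sums over $k$. With the convention $0/0=0$, define
\begin{align*}
a^1(t,\omega,z)&=G^1_t(\omega)\,\frac{\langle Z_t(\omega),z\rangle}{|Z_t(\omega)|^2},\\
a^2(t,\omega,\omega',z')&=\frac{G^2_t(\omega)}{\E|Z_t|}\,\frac{\langle Z_t(\omega'),z'\rangle}{|Z_t(\omega')|}.
\end{align*}
By \eqref{pair}, these linear kernels satisfy (H1) and (H2).

Let $\cK$ be the closed subspace of noise coefficients in $M^2([0,T])$ whose second component is $\F^W_t$-measurable at time $t$. The formula $(Az)_t=(a^1(t,z_t),\E'a^2(t,z'_t))$ defines a bounded operator from $M^2$ into $\cK$, and $AZ^{[k]}=G^{[k]}$. Lemma \ref{lem:lin}(ii) on $[0,T]$ gives $\|\cS G^{[k]}-Z^{[k]}\|\le1/k$. Hence
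\[
\|G^{[k]}\|\ge1-1/k,\qquad\|(\Id-A\cS)G^{[k]}\|\le\|A\|/k .
\]
So $\Id-A\cS$ is not bounded below on $\cK$.

For $G^0\in\cK$ and $\lambda\in[0,1]$, consider \eqref{main} with $\xi=0$, $\theta^f=0$ and $(\theta^1,\theta^2)=\lambda(a^1,a^2)+G^0$. It satisfies (H1) and (H2) with constants $\lambda^2\alpha$ and $\lambda^2\beta$. Its solutions correspond one to one, through their noise coefficients, to the $X\in\cK$ with $(\Id-\lambda A\cS)X=G^0$. For $\lambda<1$ we have $\lambda^2\beta<\Lambda_{nd}(\lambda^2\alpha)$. Theorem \ref{thm:solv} then shows that $\Id-\lambda A\cS$ is invertible on $\cK$.

Suppose that $\Id-A\cS$ were onto. Its adjoint would be bounded below, and so would the adjoints of $\Id-\lambda A\cS$, uniformly for $\lambda$ near $1$. The inverses $(\Id-\lambda A\cS)^{-1}$ would then stay bounded as $\lambda\uparrow1$. This would make $\Id-A\cS$ bounded below, a contradiction. So some $G^0\in\cK$ is not in its range. With this $G^0$ and $\lambda=1$, the equation has no solution.
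\end{proof}

A simpler version of the argument shows that the measurability requirement in (H2) cannot be dropped.

\begin{theorem}\label{thm:line}
Let $\alpha,\beta\ge0$ with $\alpha+\beta\ge1$. For every $T>0$ and in all dimensions, there is an affine equation \eqref{main} satisfying {\rm(H1)}, with $\xi=0$, $\theta^f=0$ and $K=0$, that has no solution in $S^2\times M^2$.
\end{theorem}

\begin{proof}
We may assume $\alpha+\beta=1$ and $l_1=l_2=1$. In Lemma \ref{lem:osc} take $w=W^1$, $b=\sqrt\alpha B^1+\sqrt\beta B^2$ and $\chi=\mathbf 1_I$. On $I$, let $Z$ have $(1,1)$ entry $\sigma^\lambda$ and all other entries zero, and put $G=\sigma^\lambda(\sqrt\alpha\,e_1,\sqrt\beta\,e_1)$. For large frequencies this pair satisfies \eqref{pair}. Now repeat the proof of Theorem \ref{thm:sharp} with $\cK=M^2$. Here $\|A\|^2\le\alpha+\beta=1$, so the invertibility needed there follows from the Neumann series.
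\end{proof}

\section{A nonlocal SPDE with two classical solutions}\label{sec:spde}

The examples of Section \ref{sec:sharp} have path-dependent coefficients. We now show that the threshold $\Lambda_1(0)=\pi/2$ already occurs in the Markovian setting. Let $W$ and $B$ be one-dimensional, and consider
\begin{equation}\label{spde}
u(t,x)=\frac12\int_t^Tu_{xx}(s,x)\,ds+\int_t^T\E\big[\theta\big(s,x,u_x(s,W_s)\big)\big]\dB_s .
\end{equation}
This is the nonlocal SPDE of \cite[Section 4]{WZS} when the forward diffusion is $W$ and both the generator and the terminal value vanish. The associated MF-BDSDE is
\begin{equation}\label{mbdsde}
Y_t=\int_t^T\E'\theta(s,W_s,Z'_s)\dB_s-\int_t^TZ_s\,dW_s .
\end{equation}
A \emph{classical solution} of \eqref{spde} is a random field such that $u(t,x)$ is $\F^B_{t,T}$-measurable and \eqref{spde} holds almost surely for each $(t,x)$. We also require that $u,u_x,u_{xx}$ are continuous, and bounded in $L^2(\Omega)$ uniformly in $(t,x)$. We assume the following.

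\begin{enumerate}
\item[(H3)] The function $\theta:[0,T]\times\R^2\to\R$ is nonrandom, bounded and continuous. It is uniformly Lipschitz in $x$ and $\sqrt\beta$-Lipschitz in $z'$, and $\theta(t,x,0)=0$.
\end{enumerate}
Under (H3), zero solves both equations.

\begin{theorem}\label{thm:spde}
If {\rm(H3)} holds with $\beta<\pi/2$, then zero is the only solution of \eqref{mbdsde} and the only classical solution of \eqref{spde}. For every $\beta>\pi/2$ and $T>0$, there is $\theta$ satisfying {\rm(H3)} for which \eqref{spde} has a nonzero classical solution $u$, and $(u(t,W_t),u_x(t,W_t))$ is a nonzero solution of \eqref{mbdsde}.
\end{theorem}

\begin{proof}
For a bounded measurable $\gamma(t,x)$ that is uniformly Lipschitz in $x$, put
\[
u^\gamma(t,x)=\int_t^TP_{s-t}\gamma(s,\cdot)(x)\dB_s .
\]
The solution of \eqref{lin} on $[0,T]$ with $\eta=0$, $F=0$ and $G_s=\gamma(s,W_s)$ is $(u^\gamma(t,W_t),u^\gamma_x(t,W_t))$. For $Y$ this follows by conditioning on $\F_t$, and for $Z$ it follows from Lemma \ref{lem:lin}(iii) and \eqref{markov}.

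Let $\beta<\pi/2$. Theorem \ref{thm:solv} with $\theta^1=0$ gives uniqueness for \eqref{mbdsde}. Let $u$ be a classical solution, and put $\gamma(s,x)=\E\theta(s,x,u_x(s,W_s))$. The moment bounds allow us to test \eqref{spde} against the heat kernel, which gives Duhamel's formula $u=u^\gamma$. So $(u(t,W_t),u_x(t,W_t))$ solves \eqref{mbdsde}, and therefore vanishes. Hence $\gamma(s,\cdot)=0$ for a.e.\ $s$, and $u=0$.

Let $\beta>\pi/2$. Since $\E R=\sqrt{2/\pi}$ for $\nu=1$, we can choose $L>0$ and $\varepsilon\in(0,1)$ with $\E[R\wedge L]-\varepsilon\ge\beta^{-1/2}$. Take $H$ and $v$ from Lemma \ref{lem:chirp} with $k=2$ and this $\varepsilon$. Put $\gamma(t,x)=(T-t)^2H(t,x)$ and $u=u^\gamma$.

The $x$-derivatives of $\gamma$ up to order four are bounded. So, for $j\le2$, the function $\partial_x^jP_{s-t}\gamma(s,\cdot)(x)$ is bounded and Lipschitz in $(t,x)$, uniformly in $s$. By Kolmogorov's criterion, the Gaussian fields $u,u_x,u_{xx}$ have continuous versions, and their second moments are bounded. The stochastic Fubini theorem gives
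\begin{equation}\label{heat}
u(t,x)=\frac12\int_t^Tu_{xx}(s,x)\,ds+\int_t^T\gamma(s,x)\dB_s .
\end{equation}

The variable $|u_x(t,W_t)|$ has the law of $(T-t)^2R\sqrt{v(t,W_t)}$, with $R$ independent of $W$. Since $|\sqrt v-1|\le|v-1|$, we get
\[
\mu(t):=\E\big[\big(R\sqrt{v(t,W_t)}\big)\wedge L\big]\ge\E[R\wedge L]-\varepsilon\ge\beta^{-1/2},\qquad t<T .
\]
In particular $u_x(t,W_t)$ is not almost surely zero. Define
\[
\theta(t,x,z')=\frac{H(t,x)}{\mu(t)}\,\min\big(|z'|,L(T-t)^2\big)\quad\text{for }t<T,\qquad\theta(T,\cdot,\cdot)=0 .
\]
The function $\mu$ is continuous on $[0,T)$, and we have $|\theta|\le C(T-t)^2$ and $|\theta_x|\le C(T-t)^{3/2}$. The Lipschitz constant in $z'$ is at most $1/\mu(t)\le\sqrt\beta$. So (H3) holds. Finally $\E\theta(t,x,u_x(t,W_t))=\gamma(t,x)$. Thus \eqref{heat} is \eqref{spde}, and $(u(t,W_t),u_x(t,W_t))$ solves \eqref{mbdsde}.
\end{proof}

\begin{remark}
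Theorem 4.1 of \cite{WZS} asserts uniqueness for nonlocal SPDEs under suitable Lipschitz conditions. Theorem \ref{thm:spde} shows that such conditions must restrict the size of the constant in $z'$. This is so even when the noise coefficient is bounded and does not involve the local values $u(t,x)$ and $u_x(t,x)$.
\end{remark}

\end{document}
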